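# Limits of Weight Tuning in the Weighted ADMM for Decentralized Network Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The weighted alternating direction method of multipliers (ADMM) of Ling, Liu, Shi and Tian has two tunable weight matrices. We ask how fast the best fixed weights can make it on a given network, measured by the time constant of its worst-case linear rate over problems of any dimension. Let the network have $n$ nodes, diameter $\Delta$ and root-mean-square radius $R$, and let the local objective functions be $\mu$-strongly convex and $L$-smooth with $\kappa=L/\mu\ge2$. We prove that the best time constant is $R\sqrt\kappa+\Delta\min\{\Delta,\sqrt\kappa\}$ up to a factor $O(\log^3n)$. The lower bound covers all admissible weights, including negative ones, and the upper bound needs only a spanning tree. Both bounds extend to node-dependent constants, and they match up to logarithms when, for example, the local condition numbers are comparable. Two examples follow. On one tree, with $\kappa$ of order $n^{2/3}$, the optimally weighted ADMM is slower than a simple gradient scheme by a factor $\Omega(n^{1/3}/\log^3n)$. On another, the spectral weight design of Ling et al. is slower than the best weights by a factor $\Omega(\sqrt n)$.**

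***Index Terms*—ADMM, decentralized network, weight design, lower bound, communication cost.**

## I. Introduction

In a decentralized network, data stay at the nodes that collected them, and a joint decision is reached through messages between neighbors. The standard model of this task asks $n$ nodes to solve

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x),\tag{1}$$

where only node $i$ knows $f_i$.

Ling, Liu, Shi and Tian [1] solve (1) by an ADMM with weights on the nodes and arcs. They prove a linear rate and tune the weights to improve their bound on it. They also pose a task-dependent design problem, in which the strong convexity and smoothness constants of every node are known [1, Eq. (13)]. Optimizing a bound does not reveal how fast the algorithm itself can be made. This paper studies that limit.

### A. Related Works

Linear convergence of the conventional decentralized ADMM is proved in [2]. Bounds proportional to the square root of the condition number, multiplied by spectral factors, are given for several variants in [3]–[5]. The bound of [5] allows weights and is attained on a class of problems, and [6] chooses weights by minimizing a Laplacian eigenvalue ratio. Exact rates and optimal parameters for given Hessians are studied in [7]–[9]. For gradient methods, [10] observes numerically that spectrally optimal weights need not be the fastest. We know of no result in this literature that determines, on an arbitrary graph, the best worst-case rate over all weights.

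The lower bounds of [11] apply to all black-box methods, but their hard instances choose either the graph or the local constants. Here both are prescribed. Moreover, Section V-A shows that our lower bound is false for general methods, so no black-box argument can prove it.

Our upper bounds adapt known constructions. Penalties proportional to the curvature of a subtree are used for known quadratic problems in [12] and [13]. Shortest-path trees give fast Markov chains in [15]. The relation between a total weight budget and the variance of Lipschitz functions appears, for nonnegative weights, in [14].

### B. Our Contributions and Paper Organization

Suppose that all nodes have the same constants $\mu$ and $L$, with $\kappa=L/\mu\ge2$. On every connected graph, we show that the best worst-case time constant is, up to a factor $O(\log^3n)$,

$$\begin{cases}\Delta\sqrt\kappa,&\kappa\le\Delta^2,\\ \Delta^2,&\Delta^2\le\kappa\le\Delta^4/R^2,\\ R\sqrt\kappa,&\kappa\ge\Delta^4/R^2,\end{cases}\qquad R^2\triangleq\min_o\frac1n\sum_{i=1}^n\operatorname{dist}(i,o)^2.\tag{2}$$

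This is a special case of two-sided bounds for node-dependent constants.

The main contribution is the lower bound in the first two regimes. It implies that one long path slows the whole network, even if the path holds a polynomially small fraction of the nodes. Intuitively, a network of diameter $\Delta$ supports a slow oscillation, which the iteration itself damps at a rate of about $\Delta^{-2}$. Faster damping must come from the objective functions, and we show that their Hessians can be chosen to supply little of it.

Section II states the problem. Section III proves the lower bounds. Section IV gives matching weights and the resulting communication costs. Section V presents the two examples, and Section VI concludes.

### C. Notations

The all-one vector is $e$ and the imaginary unit is $\mathrm i$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For $W\succeq0$ we write $\|X\|_W^2=\langle X,WX\rangle$, and $\tilde\sigma_{\min}(W)$ for the smallest nonzero eigenvalue. For an index set $U$, $b_U$ is a subvector and $F_U$ a principal submatrix. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

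## II. Problem Formulation

### A. Problem Statement

*Network model.* The network is a connected undirected graph with $n\ge2$ nodes, hop distance $\operatorname{dist}$ and diameter $\Delta$. A pair $(D,A)$ is *admissible* if it meets the conditions of [1, Theorem 1]. That is, $D$ is diagonal with positive entries, $A$ is symmetric, $a_{ij}=0$ for distinct nonadjacent nodes, and

$$K\triangleq D-A\succeq0,\qquad M\triangleq D+A\succeq0,\qquad \operatorname{Null}(K)=\operatorname{Span}(e).$$

The entries of $A$ may be negative.

*Communication model.* As in [1], one iteration costs $pn$ under broadcast. Under unicast it costs $p$ times the number of nonzero off-diagonal entries of $A$.

### B. Weighted ADMM and Its Time Constant

Let $X,\Lambda\in\mathbb R^{n\times p}$ have rows $x_i,\lambda_i$, and let $f(X)=\sum_if_i(x_i)$. Starting from $X^0=\Lambda^0=0$, the weighted ADMM runs

$$\begin{aligned}X^{k+1}&=\arg\min_X\ f(X)+\langle X,\Lambda^k-MX^k\rangle+\langle X,DX\rangle,\\ \Lambda^{k+1}&=\Lambda^k+KX^{k+1}.\end{aligned}\tag{3}$$

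Since $2D=M+K$, the first line is equivalent to

$$\nabla f(X^{k+1})+\Lambda^{k+1}+M(X^{k+1}-X^k)=0.\tag{4}$$

The designer knows constants $\mu_i$ and $L_i$ such that $f_i-\frac{\mu_i}2\|\cdot\|^2$ is convex and $\nabla f_i$ is $L_i$-Lipschitz. Let every row of $X^*$ be the solution $x^*$ of (1), and define

$$r(D,A)=\sup_{p,\,f}\ \limsup_{k\to\infty}\|X^k-X^*\|^{1/k},\qquad T(D,A)=\frac1{1-r(D,A)}.\tag{5}$$

The supremum is over all dimensions and all such functions, and $T=\infty$ if $r\ge1$. We call $T$ the *time constant*. Its infimum over admissible pairs is $T^*$.

## III. Lower Bounds for All Weights

### A. Assumptions and Supporting Lemmas

The following assumption holds throughout.

**Assumption 1 (Local constants):** Every node has $L_i>0$ and $L_i\ge2\mu_i\ge0$, and $\bar\mu\triangleq\sum_i\mu_i>0$.

Thus individual functions may be merely convex, and no curvature is known to better than a factor of two. With $L_i/0=\infty$, define

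$$\begin{gathered}\kappa_-=\min_i\frac{L_i}{\mu_i},\qquad\kappa_+=\max_i\frac{L_i}{\mu_i},\\ J=\frac1{\bar\mu}\min_o\sum_iL_i\operatorname{dist}(i,o)^2,\qquad\chi=\ln\Big(2n+\frac{\bar\mu}{\min_iL_i}\Big).\end{gathered}\tag{6}$$

In this section we fix an admissible pair. The lower bounds are trivial if $T=\infty$, so let $\epsilon=1/T(D,A)\in(0,1]$.

Given $p\times p$ matrices $H_i$, let $H$ act on $\mathbb C^{n\times p}$ by $x_i\mapsto H_ix_i$. Define the operator $P_H(s)=s^2M+sH+K$ on this space.

**Lemma 1 (Characteristic roots):** The function $s^{-p}\det P_H(s)$ is a polynomial. If every $H_i$ is real symmetric with $\mu_iI\preceq H_i\preceq L_iI$, this polynomial has no zero in the disk $|1-s|<1+\epsilon$.

*Proof:* Split $\mathbb R^n$ into $\operatorname{Span}(e)$ and its orthogonal complement. The $p$ rows of $P_H(s)$ belonging to $e$ are divisible by $s$. After this division, the matrix at $s=0$ is block triangular. Its diagonal blocks are $\frac1n\sum_iH_i$ and the nonsingular part of $K$. This proves the first claim and, under the stated bounds, excludes $s=0$. Also $P_H(1)=2D+H\succ0$.

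Now run (3) on $f_i(x)=\frac12x^TH_ix-y_i^Tx$, and let $Y$ have rows $y_i$. Summing the recursions against powers of $z$ gives

$$\sum_{k\ge1}(X^k-X^*)z^k=zP_H(1-z)^{-1}Y-\frac z{1-z}X^*.$$

For every $Y$, the series converges when $|z|<1+\epsilon$, because $(1+\epsilon)r<1$. Hence $P_H(s)^{-1}$ has no pole at any other point of the disk, and $P_H(s)$ is invertible there. ■

The next lemma turns this information on all Hessians into a necessary condition on the weights.

**Lemma 2 (A necessary matrix inequality):** There is an absolute constant $c_0>0$ with the following property. Put $\alpha=c_0\epsilon$. For every $0<\nu\le\epsilon/4$, there is a real diagonal $\Gamma$ with $\|\Gamma\|\le\sqrt\nu/2$ such that $N=K-\nu M$ satisfies

$$\alpha(K+\nu M)\preceq\nu Q+NS^{-1}N+\Gamma N+N\Gamma,\tag{7}$$

where $Q=\operatorname{diag}(\mu_i)$ and $S=\operatorname{diag}(L_i)$.

*Proof:* See Appendix A. ■

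The proof uses a maximum principle in the spirit of the subharmonicity of the spectral radius [16]. The matrix $\Gamma$ resembles the scalings used for real uncertainty in robust control [17], where they give sufficient conditions for stability.

**Lemma 3 (Size of the weights):** We have

$$2\operatorname{tr}D=e^TMe\le\bar\mu/\alpha.\tag{8}$$

Moreover $\tilde\sigma_{\min}(S^{-1/2}KS^{-1/2})\ge\alpha$, or equivalently,

$$u^TKu\ge\alpha\min_{a\in\mathbb R}\sum_iL_i(u_i-a)^2\quad\text{for all }u\in\mathbb R^n.\tag{9}$$

*Proof:* Evaluate (7) at $e$, use $Ne=-\nu Me$, divide by $\nu$ and let $\nu\to0$. This gives (8). Letting $\nu\to0$ in (7) itself gives $\alpha K\preceq KS^{-1}K$, which is the eigenvalue bound. ■

### B. Lower Bound in Terms of the Weights

Let $\mathcal L=(2D)^{-1/2}K(2D)^{-1/2}$, whose spectrum lies in $[0,1]$, and let $\sigma=\tilde\sigma_{\min}(\mathcal L)$.

**Theorem 1:** Under Assumption 1, for every admissible pair and every $1\le\kappa\le\kappa_-$,

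$$T(D,A)\ge c\min\Big\{\frac1\sigma,\ \frac{\sqrt{\kappa/\sigma}}{\ln^2(2\kappa)}\Big\}.\tag{10}$$

*Proof:* See Appendix B. ■

The difficulty is that $D$ need not be proportional to $S$, so the iteration does not separate into scalar modes.

### C. Lower Bound in Terms of the Topology

Call $u\in\mathbb R^n$ *1-Lipschitz* if $|u_i-u_j|\le1$ on every edge. We use two classical facts.

- *Bernstein's inequality* [18]. If $\phi$ is a finite sum of sinusoids with frequencies in $[-1,1]$, then $\sup_{\mathbb R}|\phi'|\le\sup_{\mathbb R}|\phi|$.
- *Bourgain's embedding* [19], [20]. There is a random 1-Lipschitz $u$ with $\mathbb E|u_i-u_j|\ge c\operatorname{dist}(i,j)/\ln n$ for all $i,j$.

**Theorem 2:** Under Assumption 1, every admissible pair satisfies

$$T(D,A)\ge c\Big(\frac{\sqrt J}{\ln n}+\frac{\Delta\min\{\Delta,\sqrt{\kappa_-}\}}{\chi^3}\Big).\tag{11}$$

*Proof:* It suffices to treat the two terms separately.

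For a 1-Lipschitz $u$, put $\phi(t)=\sum_{i,j}a_{ij}\cos(t(u_i-u_j))$. This equals $z^*Az$ with $z_j=\exp(\mathrm itu_j)$. Since $-D\preceq A\preceq D$, we have $|\phi|\le\operatorname{tr}D$. Two applications of Bernstein's inequality, followed by (8), give

$$u^TKu=\tfrac12\sum_{i,j}a_{ij}(u_i-u_j)^2=-\tfrac12\phi''(0)\le\frac{\bar\mu}{4\alpha}.$$

For Bourgain's random $u$,

$$\mathbb E\min_a\sum_iL_i(u_i-a)^2=\frac{\sum_{i,j}L_iL_j\,\mathbb E(u_i-u_j)^2}{2\sum_jL_j}\ge\frac{c\bar\mu J}{\ln^2n}.$$

Together with (9), these give $\alpha^2\le C\ln^2n/J$. This proves the first term.

For the second term, put $\kappa=\min\{\kappa_-,\Delta^2\}$. We must show $T\ge c\Delta\sqrt\kappa/\chi^3$. This is clear if $\Delta=1$ or $\epsilon\le\Delta^{-2}$, so assume neither holds. Applying (9) to a coordinate vector gives $2d_{ii}\ge K_{ii}\ge\frac\alpha2\min_jL_j$. By (8) and $\epsilon>n^{-2}$,

$$\ln\frac{2\operatorname{tr}D}{\min_id_{ii}}\le\ln\frac{4\bar\mu}{\alpha^2\min_iL_i}\le C\chi.\tag{12}$$

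We now follow the polynomial argument of [21]. Let $q(x)$ be the Chebyshev polynomial of degree $\Delta-1$ evaluated at $1+2\sigma-2x$. Then $|q|\le1$ on $[\sigma,1]$, and

$$q(0)\ge\tfrac12(1+2\sqrt\sigma)^{\Delta-1}\ge\tfrac12\exp\big((\Delta-1)\sqrt\sigma\big).$$

The unit null vector of $\mathcal L$ has entries $\psi_i=\sqrt{d_{ii}/\operatorname{tr}D}$, and $\|q(\mathcal L)-q(0)\psi\psi^T\|\le1$. If $\operatorname{dist}(i,j)=\Delta$, then $q(\mathcal L)_{ij}=0$, so $q(0)\psi_i\psi_j\le1$. By (12), $\sqrt\sigma\le C\chi/\Delta$. Theorem 1 finishes the proof, since $\sqrt\kappa\le\Delta$ and $\ln(2\kappa)\le2\chi$. ■

## IV. Minimizing the Time Constant and the Communication Cost

### A. Weights on a Spanning Tree

Let $o$ attain the minimum defining $J$. Take a shortest-path tree rooted at $o$, and let $t_i=\operatorname{dist}(i,o)$. Give each node a *load* $\varphi_i$. The edge from $j$ to its parent receives the weight $w_j$, the total load of the subtree rooted at $j$.

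Let $A$ be the resulting weighted adjacency matrix and $D$ the weighted degree matrix. This pair is admissible when $\varphi_i>0$ for all $i\ne o$.

**Theorem 3:** Under Assumption 1, the following hold.

(a) The loads $\varphi_i=t_i\big(L_i/\sqrt J+\mu_i\sqrt J/\Delta^2\big)$ give $T\le2+34\sqrt J+80\Delta^2$.

(b) If $\kappa_+<\infty$, the loads $\varphi_i=\frac12\sqrt{\mu_iL_i}$ give $T\le4\Delta\sqrt{\kappa_+}$.

*Proof:* See Appendix C. ■

The loads in (b) are the subtree rule of [12], [13], with the unknown curvature replaced by the geometric mean of its bounds.

### B. The Best Time Constant

**Corollary 1:** Under Assumption 1, on every connected graph,

$$\frac c{\chi^3}\Big(\sqrt J+\Delta\min\{\Delta,\sqrt{\kappa_-}\}\Big)\le T^*\le82\Big(\sqrt J+\Delta\min\{\Delta,\sqrt{\kappa_+}\}\Big).\tag{13}$$

The upper bound is achieved with $n-1$ edges. The two sides agree within $O(\chi^3)$ if $\kappa_+=O(\kappa_-)$, if $\kappa_-\ge\Delta^2$, or if $J\ge\Delta^4$. For identical local constants, (2) holds within $O(\log^3n)$.

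*Proof:* The lower bound follows from Theorem 2. For the upper bound, use Theorem 3(b) if $\kappa_+\le\Delta^2$ and Theorem 3(a) otherwise. For identical constants, $J=\kappa R^2$, $R\le\Delta$ and $\chi\le\ln(3n)$. ■

### C. Discussions

The quantity $J$ indicates what task-dependent weights can exploit. Strong convexity enters only through its sum. Each smoothness constant is charged by its squared distance from the root, so that of the root is free.

Every admissible pair has connected support and therefore uses at least $2(n-1)$ arcs. In the matching cases of Corollary 1, the least product of time constant and cost per iteration is thus $pnT^*$ within $O(\chi^3)$, for both broadcast and unicast. In those cases, additional edges and negative weights together can improve on the tree weights by at most $O(\chi^3)$.

The lower bounds concern iteration (3) with fixed weights, and their proof uses quadratic functions of dimension $p=n$. We do not claim them for small fixed $p$, for adaptive weights or for relaxed iterations. Outside the matching cases, (13) can leave a polynomial gap.

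## V. Examples

In both examples, all nodes have the same constants $\mu$ and $L=\kappa\mu$.

### A. A Network on Which All Weights Are Slow

A *broom* consists of a hub joined to $4q^3$ leaves and to one end of a path of $q$ further nodes, where $q\ge2$. It has $n=\Theta(q^3)$, $\Delta=q+1$ and $R=\Theta(1)$. The middle regime of (2) therefore extends from $\kappa\approx q^2$ to $\kappa\approx q^4$.

**Proposition 1:** On the broom with $\kappa=q^2$, every admissible pair has $T\ge c\kappa/\ln^3n$. There is a gradient scheme, sending at most one vector per arc per round, that halves its error every $O(\sqrt\kappa)$ rounds.

*Proof:* The first claim follows from Theorem 2. The scheme evaluates the expensive gradient rarely, as in gradient sliding [22].

Let $F_1$ be the sum of the functions at the hub and its $4q^3$ leaves, and $F_2$ the sum along the path. Then $F_1$ is $4q^3\mu$-strongly convex with condition number at most $q^2$, and $\nabla F_2$ is $q^3\mu$-Lipschitz. Hence

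$$\Psi(x)=\arg\min_y\ F_1(y)+\langle\nabla F_2(x),y\rangle$$

is $\frac14$-Lipschitz and fixes $x^*$.

The hub sends its iterate $x$ along the path and collects $\nabla F_2(x)$ in $2q$ rounds. Starting at $x$, it then runs $O(q)$ steps of Nesterov's method [23] on the problem defining $\Psi(x)$, at two rounds per step. This yields $x^+$ with

$$\|x^+-\Psi(x)\|\le\tfrac15\|x-\Psi(x)\|\le\tfrac14\|x-x^*\|.$$

Therefore $\|x^+-x^*\|\le\frac12\|x-x^*\|$. ■

The ratio of the two time constants is $\Omega(n^{1/3}/\log^3n)$.

### B. A Network on Which the Spectral Design Is Slow

The design program [1, Eq. (15)] maximizes $\tilde\sigma_{\min}(K)$ over admissible pairs with $M\preceq\rho I$. Consider two stars of $n/2\ge2$ nodes each, with their hubs joined by an edge.

**Proposition 2:** On this graph, for all $\kappa\ge2$ and $\rho>0$, every solution of the design program has $T\ge c\sqrt{n\kappa}$, whereas $T^*\le12\sqrt\kappa$.

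*Proof:* The bound on $T^*$ is Theorem 3(b) with $\Delta=3$.

On a tree, every edge weight is positive, as one sees by evaluating $K$ at the indicator of one side of the edge. Write $M=\frac\rho2I+E+W$, with $E$ diagonal and $W$ off-diagonal. The constraints on $M$ say that $\|W+E\|\le\rho/2$. Since the graph is bipartite, $\|W-E\|=\|W+E\|$, and so $\|W\|\le\rho/2$. At an optimum equality holds, for otherwise we could set $E=0$ and scale up $K$.

Let $v>0$ be the unit Perron vector of $W$. The inequalities $v^T(W\pm E)v\le\rho/2$ force $v^TEv=0$. Thus $v$ is also a top eigenvector of $W+E$, which gives $Ev=0$ and hence $E=0$. In particular, $e^TMe\ge n\rho/2$.

The edge between the hubs has weight at most $\rho/2$. The vector equal to $\pm1$ on the two stars then shows $\tilde\sigma_{\min}(K)\le2\rho/n$. Lemma 3 gives $\alpha\rho\le2\mu$ and $\alpha L\le2\rho/n$, so $\alpha^2\le4/(n\kappa)$. ■

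## VI. Conclusion

For identical local constants with $\kappa\ge2$, we have determined the best worst-case time constant of the weighted ADMM on every connected graph, within $O(\log^3n)$. Better weights can outperform the spectral design polynomially, yet the best weights can remain polynomially slower than another method. Two questions remain open: the sharp logarithmic factor, and the best time constant for node-dependent constants outside the matching cases of Corollary 1.

## Appendix A: Proof of Lemma 2

Put $\omega=\sqrt\nu\le\sqrt\epsilon/2$. For $X\in\mathbb R^{n\times p}$, let $g_i$ be the rows of $NX/\omega$. We first prove

$$c_0\epsilon\,\|X\|^2_{M+K/\nu}\le\sum_i\Big(\mu_i\|x_i\|^2+\frac{\|g_i\|^2}{L_i}+|\langle x_i,g_i\rangle|\Big).\tag{14}$$

Every row of $N$ has a nonzero off-diagonal entry, so no $\langle x_i,g_i\rangle$ vanishes identically in $X$. By continuity, we may assume that all of them are nonzero.

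*Step 1: A family of Hessians.* For $t\in\mathbb R$, let $d$ be the point of $[\sqrt2\mu_i,L_i/\sqrt2]$ nearest to $|t|$. For complex $h$, define

$$\Phi_{i,t}(h)=\begin{cases}\dfrac{d+t}2h+\dfrac{d-t}{2h},&|t|\le d,\\[2ex] \Big(\dfrac{d^{-1}-t^{-1}}2h+\dfrac{d^{-1}+t^{-1}}{2h}\Big)^{-1},&|t|>d.\end{cases}$$

The coefficients of $h$ and $1/h$ are nonnegative. Hence all finite poles are on the imaginary axis, and $\operatorname{Re}\Phi_{i,t}(h)\ge0$ when $\operatorname{Re}h>0$. For real $h\in[2^{-1/2},2^{1/2}]$, the values lie in $[d/\sqrt2,\sqrt2d]\subseteq[\mu_i,L_i]$. The derivative at $\mathrm i$ is $d$ in the first case and $t^2/d$ in the second, so

$$\Phi_{i,t}(\mathrm i)=\mathrm it,\qquad0\le\Phi_{i,t}'(\mathrm i)\le\sqrt2\,(\mu_i+|t|+t^2/L_i).\tag{15}$$

Let $\Pi_i$ be the orthogonal projector onto $\operatorname{Span}(g_i)$, and let $\tau_i=\|g_i\|^2/\langle x_i,g_i\rangle$. Then $\tau_i\Pi_ix_i=g_i$. Put

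$$H_i(h)=\Phi_{i,\tau_i}(h)\Pi_i+\Phi_{i,0}(h)(I-\Pi_i).$$

By (15), $H_i(\mathrm i)x_i=\mathrm ig_i$, and $\langle X,H'(\mathrm i)X\rangle$ is at most $\sqrt2$ times the right-hand side of (14).

*Step 2: A maximum principle.* Clear the denominators in $s^{-p}\det P_{H(h)}(s)$ to obtain a polynomial $\pi(s,h)$. This does not change the zeros with $\operatorname{Re}h>0$.

All those zeros have $\operatorname{Re}s\le0$. Indeed, if $\operatorname{Re}s>0$, the Hermitian part of $sM+K/s+H(h)$ is positive definite, because $M+K\succ0$.

Define the compact sets

$$\begin{aligned}\mathcal R&=\{s=-a+\mathrm iy:\ 0\le a\le\epsilon/4,\ |y-\omega|\le\sqrt\epsilon/2\},\\ \Sigma&=\{h:\ 2^{-1/2}\le|h|\le2^{1/2},\ 0\le\arg h\le\pi/2\}.\end{aligned}$$

With $k_0=\pi/\ln2$, define the harmonic functions

$$u(s)=\frac{16}{3\epsilon}\big(a-a^2+(y-\omega)^2\big),\qquad v(h)=\cos(k_0\ln|h|)\,\frac{\sinh(k_0(\pi/2-\arg h))}{\sinh(k_0\pi/2)}.$$

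We have $u\ge0$ on $\mathcal R$, and $u\ge1$ on the three sides of $\mathcal R$ other than the imaginary one. We have $0\le v\le1$ on $\Sigma$, and $v=0$ on the three sides of $\Sigma$ other than the real one. We claim that

$$v(h)\le u(s)\quad\text{whenever }(s,h)\in\mathcal R\times\Sigma\text{ and }\pi(s,h)=0.\tag{16}$$

Otherwise $v-u$ has a positive maximum on this compact zero set. Choose a maximizer $(s_0,h_0)$ with $|h_0|$ largest.

On $\mathcal R$ we have $|1-s|^2\le(1+\epsilon/4)^2+\epsilon<(1+\epsilon)^2$. Lemma 1 therefore shows that $h_0$ is not real. Since $v(h_0)>0$, the point $h_0$ is interior to $\Sigma$. Since $u(s_0)<1$, the point $s_0$ is on none of the three sides of $\mathcal R$ named above. All zeros of $\pi$ near $(s_0,h_0)$ have $\operatorname{Re}s\le0$, and so they lie in $\mathcal R\times\Sigma$.

As $\pi(1,h_0)\ne0$, Puiseux's theorem provides a branch of zeros $(s(z),h_0+z^m)$, with $m\ge1$, $s$ holomorphic and $s(0)=s_0$. Along it, $v-u$ is harmonic in $z$ and has a local maximum at $0$, so it is constant. This gives maximizers with larger $|h|$, a contradiction. Thus (16) holds.

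*Step 3: Perturbation.* Put $E=M+K/\nu\succ0$. At $s=\mathrm i\omega-zt$ and $h=\mathrm i+t$,

$$sM+K/s+H(h)=\mathrm iZ+t\big(H'(\mathrm i)-zE\big)+O(t^2),$$

where $Z=H(\mathrm i)/\mathrm i-N/\omega$ is real symmetric. Its kernel $\mathcal K$ contains $X$, by Step 1.

Divide the determinant of this operator by $t^{\dim\mathcal K}$ and let $t\downarrow0$. The result converges, locally uniformly in $z$, to a nonzero multiple of the determinant of $H'(\mathrm i)-zE$ compressed to $\mathcal K$. The roots of this limit are real, and the smallest satisfies

$$z_0\le\langle X,H'(\mathrm i)X\rangle/\|X\|_E^2.$$

By Hurwitz's theorem, $\pi$ has zeros $(s(t),\mathrm i+t)$ with $s(t)=\mathrm i\omega-z_0t+o(t)$. They have $\operatorname{Re}s(t)\le0$, so they lie in $\mathcal R\times\Sigma$ for small $t>0$. There,

$$u=\frac{16z_0}{3\epsilon}t+o(t),\qquad v=\frac{k_0}{\sinh(k_0\pi/2)}t+o(t).$$

Hence (16) gives $z_0\ge c\epsilon$. Together with Step 1, this proves (14).

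*Step 4: Duality.* Take $p=n$, so that $W=XX^T$ ranges over all positive semidefinite matrices. Multiplying (14) by $\nu$ gives

$$\max_\Gamma\ \big\langle W,\ \nu Q+NS^{-1}N+\Gamma N+N\Gamma-\alpha(K+\nu M)\big\rangle\ge0,$$

where $\Gamma$ ranges over diagonal matrices with $\|\Gamma\|\le\sqrt\nu/2$. The expression is affine in each of $W$ and $\Gamma$. The minimax theorem on $\{W\succeq0:\operatorname{tr}W=1\}$ gives one $\Gamma$ that works for all $W$. This is (7). ■

## Appendix B: Proof of Theorem 1

If $\sigma>\epsilon/8$, then (10) holds. Otherwise $\nu_1=\sigma/(1-\sigma)$ satisfies $\nu_1\le2\sigma\le\epsilon/4$. It is the smallest positive $\nu$ for which $K-\nu M$ is singular. Put $B=\alpha\sqrt{\kappa/\nu_1}$. It suffices to prove $B\le C\ln^2(2\kappa)$, and we may assume that $B$ exceeds a large absolute constant.

*Step 1: Normalization.* In this appendix, replace $K$ and $M$ by

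$$\sqrt{\kappa/\nu_1}\,S^{-1/2}KS^{-1/2}\quad\text{and}\quad\sqrt{\kappa\nu_1}\,S^{-1/2}MS^{-1/2}.$$

Apply Lemma 2 with $\nu=t\nu_1$, and use $Q\preceq S/\kappa$. For each $t\in(0,1]$ we obtain a diagonal $\Gamma$ with $\|\Gamma\|\le\sqrt\kappa$ and

$$B(K+tM)\preceq tI+N^2+\Gamma N+N\Gamma,\qquad N=K-tM.\tag{17}$$

Let $b$ be the unit vector along $S^{1/2}e$, and let $\Pi=I-bb^T$. Lemma 3 gives $K\succeq B\Pi$ and $0<m\triangleq b^TMb\le1/B$.

Since $K+M\succ0$, there is a basis $b,v_1,\dots,v_{n-1}$ that is orthogonal for both $K$ and $M$. Normalize it by $v_k^TKv_k=1$, and put $m_k=v_k^TMv_k$. By the choice of $\nu_1$, we may take $0\le m_k\le m_1=1$.

From $K\succeq B\Pi$ we get $\sum_k\Pi v_kv_k^T\Pi\preceq I/B$. Evaluating (17) at $v_1$ with $t=1$ gives $\|v_1\|^2\ge2B$. Hence $(b^Tv_1)^2\ge B$.

*Step 2: The inverse of $N$ moves almost along $bb^T$.* For $0<t<1$,

$$G\triangleq N^{-1}=-\frac{bb^T}{tm}+\sum_k\frac{v_kv_k^T}{1-tm_k},\qquad G'=GMG\succeq0.\tag{18}$$

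In particular, $y^TGy\ge0$ whenever $y\perp b$. The function $\theta(t)=b^TGb$ satisfies

$$\theta'\ge\frac B{t^2}+\frac B{(1-t)^2}.\tag{19}$$

It therefore maps $(0,1)$ bijectively onto $\mathbb R$, and we write $G(\theta)$ for the corresponding matrix.

By (18) and (19), $\|\Pi G'\Pi\|\le1/(B(1-t)^2)\le\theta'/B^2$. Since $G'\succeq0$, it follows that $\|\Pi G'b\|\le\theta'/B$. Thus

$$\Big\|\frac{dG}{d\theta}-bb^T\Big\|\le\frac2B.\tag{20}$$

Put $\ell=\sqrt{t\theta'/B}$. By (19), $\ell\ge1$ and $\ell^2\ge1/(2(1-t)^2)$. Termwise differentiation gives $|\theta''|\le2\theta'\max\{1/t,1/(1-t)\}$, and this maximum is at most $\sqrt{\theta'/B}$. Consequently,

$$\Big|\frac{d\ell}{d\theta}\Big|\le\frac\ell{\theta'}\cdot\frac32\sqrt{\theta'/B}\le\frac2B.$$

Let $\ell_0$ be the value of $\ell$ at $\theta=0$. At that point,

$$B\|\Pi Gb\|^2\le b^TGKGb=\theta+t\theta'=B\ell_0^2,\qquad\|\Pi G\Pi\|\le\frac1{B(1-t)}\le\ell_0.$$

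So $\|G(0)\|\le2\ell_0$. Put $\beta_0=\sqrt B\,\ell_0$. For $|\theta|\le\beta_0$, we then have $\ell\ge\ell_0/2$ and $\|G(\theta)\|\le2\beta_0$.

Multiply (17) by $G$ on both sides and drop the term $BGKG$. This gives $BtG'\preceq G^2+I+\Gamma G+G\Gamma$. Divide by $Bt\theta'=B^2\ell^2$, rescale $\Gamma$ accordingly, and use (20). For every $|\theta|\le\beta_0$ we obtain $\Gamma=\operatorname{diag}(\gamma_i)$ with

$$bb^T\preceq\zeta I+\Gamma G(\theta)+G(\theta)\Gamma,\qquad\|\Gamma\|\le\frac{\sqrt\kappa}{2\beta_0},\qquad\zeta\triangleq\frac{25}B.\tag{21}$$

*Step 3: Descent through scales.* Put $\eta=8\sqrt\zeta=40/\sqrt B$. We construct index sets $U_j$ and numbers $\theta_j$ and $0<\beta_j\le(3/4)^j\beta_0$ such that

$$\|b_{U_j}\|^2\ge1-14j\eta,\qquad\big\|\big(G(\theta_j)+\beta_jbb^T\big)_{U_j}\big\|\le\eta\beta_j.\tag{22}$$

For $j=0$, take all nodes and $\theta_0=-\beta_0$. Then (22) follows from (20) and $\|G(0)\|\le2\ell_0$.

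Suppose that (22) holds for $j$ and that $14(j+1)\eta\le\frac12$. Write $U=U_j$ and $\beta=\beta_j$, and set $\theta_{j+1}=\theta_j+\beta/2$. These increments sum to at most $2\beta_0$, so (21) applies to $F=G(\theta_{j+1})$. By (20),

$$\big\|\big(F+\tfrac\beta2bb^T\big)_U\big\|\le2\eta\beta.\tag{23}$$

Split $U$ into $V=\{i\in U:\gamma_i\le-1/(2\beta)\}$ and $W=U\setminus V$. Vectors on these sets are extended by zeros.

We first show that $\|b_W\|^2\le14\eta$. If $W$ is nonempty, let $-\lambda$ be the smallest eigenvalue of $F_W$, with unit eigenvector $y$. If $\lambda>0$, then (21) and (23) give

$$(b^Ty)^2\le\zeta-2\lambda\,y^T\Gamma y\le\zeta+\frac\lambda\beta,\qquad\lambda\le\frac\beta2(b^Ty)^2+2\eta\beta.$$

Hence $\lambda\le5\eta\beta$, which also holds if $\lambda\le0$. Evaluating (23) along $b_W$ gives $\frac\beta2\|b_W\|^2\le\lambda+2\eta\beta$, as required. In particular, $\|b_V\|^2\ge\frac12$.

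Next we bound $F_V$. If it has an eigenvalue $\lambda>0$, evaluating (21) at a unit eigenvector gives $0\le\zeta-\lambda/\beta$. Thus $\zeta\beta I-F_V\succeq0$.

Put $\hat b=b_V/\|b_V\|$, and let $y\perp\hat b$ be a unit vector supported on $V$. Then $y\perp b$, so

$$0\le y^TF_Vy\le\zeta\beta.$$

By (23), $\hat b^T(\zeta\beta I-F_V)\hat b\le\beta$. The Cauchy–Schwarz inequality for the form $\zeta\beta I-F_V$ now gives $|y^TF_V\hat b|\le\sqrt\zeta\,\beta$.

Set $U_{j+1}=V$ and $\beta_{j+1}=-\hat b^TF_V\hat b/\|b_V\|^2$. By (23), $|\beta_{j+1}-\beta/2|\le4\eta\beta\le\beta/4$. The preceding bounds yield

$$\|F_V+\beta_{j+1}b_Vb_V^T\|\le(\sqrt\zeta+\zeta)\beta\le\eta\beta_{j+1}.$$

This proves (22) for $j+1$.

*Step 4: Counting the scales.* In each step $V$ is nonempty, so $1/(2\beta_j)\le\|\Gamma\|\le\sqrt\kappa/(2\beta_0)$. Therefore $(4/3)^j\le\sqrt\kappa$ for $j=\lfloor1/(28\eta)\rfloor-1$. Since $\eta=40/\sqrt B$, we conclude that $\sqrt B\le C\ln(2\kappa)$. ■

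## Appendix C: Proof of Theorem 3

In this appendix, $X$ and $\Lambda$ denote the errors $X^k-X^*$ and $\Lambda^k+\nabla f(X^*)$. A superscript $+$ marks iteration $k+1$. Put $g=\nabla f(X^{k+1})-\nabla f(X^*)$. Then $e^T\Lambda=0$, and by (3) and (4),

$$g+\Lambda^++M(X^+-X)=0,\qquad\Lambda^+=\Lambda+KX^+.\tag{24}$$

We use the standard inequalities [23]

$$\langle g_i,x_i^+\rangle\ge\max\Big\{\mu_i\|x_i^+\|^2,\ \frac{\|g_i\|^2}{L_i},\ \frac{\mu_iL_i\|x_i^+\|^2+\|g_i\|^2}{\mu_i+L_i}\Big\}.\tag{25}$$

*Part (a).* Let $\mathcal E=\|X\|_M^2+\|\Lambda\|_{K^\dagger}^2$, where $K^\dagger$ is the pseudoinverse. This is the Lyapunov function of [1]. Pairing the first equation of (24) with $X^+$ gives

$$\mathcal E-\mathcal E^+=2\langle g,X^+\rangle+\|X^+\|_K^2+\|X^+-X\|_M^2.\tag{26}$$

Put $\tau=\sqrt J$, and let $U\in\mathbb R^{n\times p}$ have row $u_o=0$. Let $E_i$ be the sum of the squared increments of $U$ along the tree path from $o$ to $i$. Then $\|U\|_K^2=\sum_i\varphi_iE_i$, and every node $j$ on that path has $\|u_j\|^2\le t_iE_i$. Summing over the paths gives

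$$\|U\|_S^2\le\tau\|U\|_K^2,\qquad\|U\|_Q^2\le\frac{\Delta^2}\tau\|U\|_K^2,\qquad\|U\|_M^2\le4\Delta^2\|U\|_K^2.\tag{27}$$

Also $e^TMe=4\sum_i\varphi_it_i\le8\tau\bar\mu$.

First take $U=X^+-e(x_o^+)^T$. Since $\bar\mu\|x_o^+\|^2\le2\|X^+\|_Q^2+2\|U\|_Q^2$, (25) and (27) give

$$\|X^+\|_M^2\le2\|U\|_M^2+16\tau\bar\mu\|x_o^+\|^2\le40\Delta^2\|X^+\|_K^2+32\tau\langle g,X^+\rangle.$$

Next take $U$ with $KU=\Lambda^+$ and $u_o=0$. By (24) and (27),

$$\|U\|_K^2=\langle\Lambda^+,U\rangle\le\big(\sqrt\tau\,\|g\|_{S^{-1}}+2\Delta\|X^+-X\|_M\big)\|U\|_K.$$

Thus $\|\Lambda^+\|_{K^\dagger}^2\le2\tau\langle g,X^+\rangle+8\Delta^2\|X^+-X\|_M^2$.

Adding the two estimates and using (26), we obtain $\mathcal E^+\le B_0(\mathcal E-\mathcal E^+)$ with $B_0=\max\{17\tau,40\Delta^2\}$. Identity (26) also gives $\|X^+\|_{2D}^2\le\mathcal E$. Therefore $r^2\le1-1/(1+B_0)$, and $T\le2+2B_0$.

*Part (b).* Put $h_j=\sqrt{\mu_jL_j}$. Let $W_j$ be the sum of the $h_i$ over the subtree rooted at $j$, so that $w_j=W_j/2$. Let $j'$ be the parent of $j$. Sums over $l$ run over the children of $j$.

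For $j\ne o$, let $y_j$ be the sum of the rows of $\Lambda$ over the subtree rooted at $j$, and define

$$a_j=\frac{x_j+x_{j'}}2-\frac{y_j}{W_j},\qquad b_j=\frac{x_j+x_{j'}}2+\frac{y_j}{W_j}.$$

Since $y_j^+=y_j+w_j(x_j^+-x_{j'}^+)$, the new pair $(a^+,b^+)$ is the average of $(a,b)$ and $(\hat a,\hat b)$, where

$$\hat a_j=2x_{j'}^+-b_j,\qquad\hat b_j=2x_j^+-a_j.$$

Put $\xi_j=x_j^++g_j/h_j$ and $\eta_j=x_j^+-g_j/h_j$. The last bound in (25) gives

$$\|\eta_j\|\le\frac{\sqrt{L_j}-\sqrt{\mu_j}}{\sqrt{L_j}+\sqrt{\mu_j}}\|\xi_j\|\le q\|\xi_j\|,\qquad q\triangleq1-\kappa_+^{-1/2}.$$

Define the weighted mean $m_j=(h_j\eta_j+\sum_lW_lb_l)/W_j$. For $j\ne o$, row $j$ of (24) reads

$$g_j+2d_{jj}x_j^+=W_ja_j+\sum_lW_lb_l,\qquad2d_{jj}=2W_j-h_j.\tag{28}$$

This says that $2x_j^+=a_j+m_j$, so $\hat b_j=m_j$. At the root, the term $W_ja_j$ is absent and $2d_{oo}=W_o-h_o$, so $x_o^+=m_o$. Setting $a_o=m_o$ makes $2x_j^+=a_j+m_j$ true at every node.

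Expanding around the mean gives

$$\sum_lW_l\|\hat a_l\|^2+h_j\|\xi_j\|^2=W_j\|a_j\|^2+V_j,$$

where $V_j=\sum_lW_l\|b_l\|^2+h_j\|\eta_j\|^2-W_j\|m_j\|^2\ge0$.

Let $\vartheta=q^{1/\Delta}$ and $t=t_j$, and multiply this identity by $\vartheta^{t+1}$. Using $\vartheta^{t+1}V_j\le\vartheta^{1-t}V_j$ and $\vartheta^{1-t}\|\eta_j\|^2\le\vartheta^{t+1}\|\xi_j\|^2$, we get

$$\vartheta^{1-t}W_j\|m_j\|^2+\vartheta^{t+1}\sum_lW_l\|\hat a_l\|^2\le\vartheta^{t+1}W_j\|a_j\|^2+\vartheta^{1-t}\sum_lW_l\|b_l\|^2.$$

At the root, the first terms on the two sides cancel. Summing over all nodes gives $\|(\hat a,\hat b)\|_*^2\le\vartheta\|(a,b)\|_*^2$, where

$$\|(a,b)\|_*^2=\sum_{j\ne o}W_j\big(\vartheta^{t_j}\|a_j\|^2+\vartheta^{1-t_j}\|b_j\|^2\big).$$

Each iteration therefore contracts this norm by the factor $(1+\sqrt\vartheta)/2$. By (28), its version at the root, and $\langle g_j,x_j^+\rangle\ge0$, the norm also bounds $\|X^+\|$ up to a fixed factor. Hence

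$$r\le\frac{1+q^{1/(2\Delta)}}2\le1-\frac1{4\Delta\sqrt{\kappa_+}}.\qquad■$$
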